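\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\title{When can Lie interventions replace hard interventions\\ in equilibrium systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie interventions modify the mechanisms of an equilibrium system without cutting its feedback loops. We ask when their observed effects determine the effect of a hard intervention, if the mechanisms are unknown and arbitrarily confounded. We answer this for every causal graph and every Lie group that acts node by node, and transitively, on the outputs of the intervened mechanisms. The answer is governed by one number $\kappa$: the least size of an integer circulation in the graph that matches a trivial composition factor in the exterior powers of the isotropy representation. If no such circulation exists, a reweighting independent of the model recovers the hard intervention. Otherwise, the worst-case ambiguity for mechanisms of gain $\varepsilon$ has order exactly $\varepsilon^\kappa$. For compact groups, the same criterion decides whether a uniformly random soft intervention is a perfect randomized experiment. For instance, random rotations neutralize a loop between a circle and a sphere, but not one between two circles or two spheres. Deciding identifiability is coNP-complete already for rigid motions.
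\end{abstract}

\section{Introduction}
Many questions about complex systems concern hard interventions. One may wish to know the environmental footprint of an economy if the outputs of some sectors were held at prescribed levels. The experiments that can be carried out are usually milder: a tax or a norm alters how a sector responds to the rest of the economy, and the sector keeps responding. \citet{BS} formalized such policies as \emph{Lie interventions}, in which a Lie group acts on the structural equations of a smooth cyclic causal model. They showed how to design these interventions when the model is known, and left identifiability for later work. In their results the group supplies a smooth parameterization, and any group serves equally well.

When the model is unknown, the group matters. Suppose we apply Lie interventions to a heterogeneous population and retain the units that settle near a prescribed state. With feedback, how often a unit does so depends on its unobserved loop gains, which may be correlated with its outcome. Different group elements reach the same state with different gains, so one may hope to combine them in a way that cancels this selection.

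In this paper, we determine exactly when this can be done, and show that no other use of the data does better in order of magnitude. We attach to the graph and the group a number $\kappa\in\{1,2,\dots,\infty\}$. The hard intervention is identified if and only if $\kappa=\infty$, and otherwise $\kappa$ is the exact order of the remaining ambiguity under weak feedback (Prop.~\ref{prop:main}). We then characterize the random Lie interventions that are perfect randomized experiments (Prop.~\ref{prop:haar}), and study the choice of the group (Props.~\ref{prop:product} and~\ref{prop:hard}). All proofs are in Appendices~\ref{app:proofs} and~\ref{app:add}.

\paragraph{Related work.}
Hard and soft interventions were compared for structure learning by \citet{ES}. Cyclic models have a general theory \citep{BFPM} and a causal calculus \citep{FM}, whose graphical rules do not use the geometry of a soft intervention. Linear cyclic models can be identified from hard interventions \citep{HEH} or shifts \citep{RHPM}, and \citet{DN} compare shifts with mechanism changes when a linear system is seen through unknown sensors.

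The closest causal results come from econometrics. Control variables identify triangular models \citep{IN}, but exist in simultaneous systems only under strong restrictions \citep{BM}. Shift instruments then yield weighted averages of effects \citep{AGI}; this is the selection described above. Full identification has been obtained by restricting the heterogeneity, through invertibility or index assumptions \citep{Mat,BH}, and \citet{Mas} treats linear systems with random coefficients. In contrast, we leave the heterogeneity unrestricted and classify the experiments. We know of no earlier necessary and sufficient condition of this kind.

Our positive results borrow the coarea argument behind kinematic and Kac--Rice formulas \citep{How,Ste}. For compact groups, averaging exterior powers over a stabilizer, and the resulting link with cohomology, are established tools for counting intersections \citep{BBLM}. The expansion of a determinant over cycles is also classical \citep{Har}, and Haar-random transformations of mechanisms were used for another causal purpose by \citet{BSSJ}. What we add is the criterion joining the graph and the group, its validity for noncompact groups and small interventions, and the matching impossibility result.

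\section{Motivation and Background}
\subsection{Experiments on systems with feedback}
Consider a population of economies with outputs $x=Ax+d$, where the technical coefficients $A$ and the final demand $d$ vary from one unit to another. A multiplicative intervention turns this equation into $x=\mathrm{diag}(\alpha)(Ax+d)$. For each $\alpha$ we observe the distribution of the outputs and of a footprint $y$. We wish to predict $y$ when the outputs are fixed. There are two difficulties.

\paragraph{\textit{Challenge 1}: confounding.}
The hidden characteristics that determine the mechanisms also affect the footprint. Each unit is seen under only one intervention, so its response curves are never observed.

\paragraph{\textit{Challenge 2}: selection by feedback.}
Take a scalar equation $x=f(x,\theta)+s$ with $\partial_xf<1$ and a uniformly distributed shift $s$. Given $\theta$, the density of $x$ on its range is proportional to $1-\partial_xf(x,\theta)$. Randomizing $s$ therefore does not make $x$ independent of $\theta$.

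\subsection{Cyclic causal models}
We use the smooth structural causal models of \citet{BS}, with random parameters. Fix a finite directed graph $\mathcal G=(V,E)$, in which self-loops are allowed. Node $v$ takes values in a Riemannian manifold $\X_v$ of dimension $n_v\geq1$. Put $\X=\prod_v\X_v$ and $n=\sum_vn_v$. A \emph{model} consists of a random parameter $\theta$, with values in a compact subset $\Theta$ of some Euclidean space, and smooth assignments
\[
x_v:=f_v(x_{\mathrm{pa}(v)},\theta)\quad(v\in V),\qquad y:=Y(x,\theta)\in[0,1].
\]
The state $x$ and the outcome $y$ are observed. The parameter is hidden and may enter every assignment. The \emph{gain} of the model is $\sup_{x,\theta}\|D_xf(x,\theta)\|$.

\subsection{Lie groups and stabilizers}
Fix a nonempty set $I\subset V$ of intervened nodes, and let $R=V\setminus I$. A Lie group $L$ acts smoothly on each $\X_v$ with $v\in I$, and trivially on the other nodes. We assume that its action on $\X_I=\prod_{v\in I}\X_v$ is transitive. The Lie intervention $g\in L$ replaces $f_v$ by $g\cdot f_v$, which leaves the graph unchanged. Shifts, multiplications, and rotations of sphere-valued nodes have this form.

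Fix a target $o\in\X_I$, and write
\[
L_z=\{g\in L:g\cdot z=o\},\qquad H=L_o .
\]
The stabilizer $H$ acts on the tangent space of $\X_v$ at $o_v$ through the \emph{isotropy representation} $\rho_v(h)=D_{o_v}h$. For $k=(k_v)_{v\in I}$ with $0\le k_v\le n_v$, and linear maps $D=(D_v)_{v\in I}$, put
\[
\Lambda^kD=\bigotimes_{v\in I}\Lambda^{k_v}D_v .
\]
Its entries are the products of one $k_v\times k_v$ minor from each $D_v$. A real representation has a \emph{trivial composition factor} if it has invariant subspaces $U'\subset U$ such that $U/U'$ is a line on which the group acts trivially. For compact groups, this means that it has a nonzero fixed vector.

\section{Recovering hard interventions in smooth models}
\subsection{Regular experiments}
The available interventions form an open, relatively compact neighborhood $N$ of the identity in $L$. We also fix a compact neighborhood $Z$ of $o$ such that
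\begin{equation}\label{eq:reach}
N\text{ meets every connected component of }L_z\text{ for all }z\in Z.
\end{equation}
If $H$ is connected, this only says that each $z\in Z$ is sent to $o$ by some available intervention, and $N$ may be arbitrarily small. If $L$ is compact, we may take $N=L$ and $Z=\X_I$.

\begin{defn}[Regular model]\label{def:regular}
A model is regular if there is an open set $\Omega\subset\X$ such that, for all $\theta\in\Theta$:
\begin{itemize}
\item For each $g\in N$, the equation $x=g\cdot f(x,\theta)$ has exactly one solution $x^{(g)}$ in $\Omega$. At this solution, $J(g,\theta)=\det(\Id-D_x(g\cdot f))>0$.
\item The system $x_I=o$, $x_R=f_R(x,\theta)$ has exactly one solution $x^\circ$ in $\Omega$. At this solution, $J^\circ(\theta)=\det(\Id-D_{x_R}f_R)>0$. An empty determinant equals $1$.
\item The value $z(\theta)=f_I(x^\circ,\theta)$ belongs to $Z$.
\end{itemize}
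\end{defn}

Both determinants are positive when the equilibria are linearly stable for the relaxation dynamics $\dot x=g\cdot f-x$ and $\dot x_R=f_R-x_R$. The last condition is an overlap assumption: every unit can be brought to the target. Definition~\ref{def:regular} covers the local regime of \citet{BS}. Indeed, suppose that $H$ is connected and that $o$ is the $I$-component of a reference equilibrium at which both determinants are positive. The implicit function theorem then gives regularity for small enough $N$ and $\Theta$.

The \emph{data} are the laws $P_g$ of $(x^{(g)},Y(x^{(g)},\theta))$ for all $g\in N$. The \emph{target law} $P^\circ$ is the law of $(x^\circ,y^\circ)$, where $y^\circ=Y(x^\circ,\theta)$. It describes the hard intervention $\mathrm{do}(x_I=o)$.

\begin{defn}[Ambiguity]
The hard intervention is identified if regular models with the same data have the same target law. The ambiguity $\Delta(\varepsilon)$ is the supremum of the total variation distance between the target laws of two regular models that have the same data and gain at most $\varepsilon$.
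\end{defn}

\subsection{Resonant circulations}\label{sec:res}
\paragraph{Motivating example.}
Let $x_1\in S^p$ and $x_2\in S^q$ form a loop of gain less than one, and apply independent uniform rotations:
\[
x_1=g_1\cdot f_1(x_2,\theta),\qquad x_2=g_2\cdot f_2(x_1,\theta).
\]
Given $\theta$, the density of the equilibrium with respect to the uniform law is
\begin{equation}\label{eq:spheres}
1+(-1)^p\det Df_1\,\det Df_2\quad\text{if }p=q,\qquad\qquad 1\quad\text{if }p\neq q
\end{equation}
(see Appendix~\ref{app:add}). Selection by feedback thus has order $\varepsilon^2$ for two circles and order $\varepsilon^4$ for two ordinary spheres. For a circle and a sphere, it is absent. Rotations average out every exterior power of a Jacobian except the volume, and a volume can travel around the loop only when the dimensions agree.

The following definition extends this observation to all graphs and groups.

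\begin{defn}[Resonance]\label{def:res}
A circulation is a map $\nu:E\to\{0,1,2,\dots\}$ whose inflow and outflow at each node $v$ have a common value $\nu(v)\le n_v$. Its size is $|\nu|=\sum_{e\in E}\nu(e)$, and its profile is $(\nu(v))_{v\in I}$. A vector $k$ is resonant if the representation $\Lambda^k\rho$ of $H$ has a trivial composition factor. We put
\[
\kappa=\min\{|\nu|:\ \nu\text{ is a circulation with a nonzero resonant profile}\},
\]
with $\kappa=\infty$ if there is no such circulation.
\end{defn}

The number $\kappa$ does not depend on $N$ or $Z$. By transitivity, it does not depend on $o$ either. Our main result is the following.

\begin{prop}[Identification and its exact defect]\label{prop:main}
The hard intervention is identified if and only if $\kappa=\infty$. More precisely:
\begin{itemize}
\item[(a)] There is a function $w\in C_c^\infty(N)$, independent of the model and of the edges of $\mathcal G$, with the following property. If $\kappa=\infty$, then for every regular model and every bounded continuous $\varphi$,
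\begin{equation}\label{eq:formula}
\int\varphi\,dP^\circ=\lim_{t\to0}\int_Nw(g)\,\E_{P_g}\big[\varphi(x,y)\,\zeta_t(x_I)\big]\,dg .
\end{equation}
Here $dg$ is a fixed left Haar measure, and the $\zeta_t$ are continuous probability densities on $\X_I$ whose supports shrink to $o$.
\item[(b)] If $\kappa<\infty$, there are constants $c,c'>0$ such that, for all small enough $\varepsilon>0$,
\[
c\,\varepsilon^\kappa\le\Delta(\varepsilon)\le c'\varepsilon^\kappa .
\]
The lower bound already holds for the difference between the mean outcomes $\E[y^\circ]$.
\end{itemize}
\end{prop}

\paragraph{Remarks.}
Part (a) needs no bound on the gain. The upper bound in (b) is attained by the right-hand side of~\eqref{eq:formula}, so one weight function is optimal in order for every graph. The lower bound concerns the full joint laws under all available interventions. It therefore limits every estimator and every design, including adaptive ones, that uses each unit once. Enlarging $N$ can change the constants, but not the exponent.

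\subsection{Random Lie interventions}
For a compact group, it is natural to draw $g$ from the Haar probability measure, independently of $\theta$. If the resulting $x_I$ is independent of $\theta$, the sample has exactly the law of an experiment in which $x_I$ is assigned at random. No weights are needed, and $g$ need not even be recorded.

\begin{prop}[Perfect randomization]\label{prop:haar}
Let $L$ be compact, $N=L$ and $Z=\X_I$. Consider the models that are regular, with the same $\Omega$, for every target in $\X_I$. Let $g$ be Haar distributed.
\begin{itemize}
\item[(a)] The variable $x_I^{(g)}$ is independent of $\theta$ in every such model if and only if $\kappa=\infty$. It is then uniformly distributed.
\item[(b)] If $\kappa<\infty$, the supremum of $|\E[y\mid x_I=o]-\E[y^\circ]|$ over such models of gain at most $\varepsilon$ has order exactly $\varepsilon^\kappa$ as $\varepsilon\to0$. The conditional mean is taken in its continuous version.
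\end{itemize}
\end{prop}

In the compact case, $k$ is resonant exactly when $\X_I$ carries a nonzero invariant differential form of degree $k_v$ in each variable $x_v$. For a single intervened node with a self-loop, $\kappa$ is thus the least positive degree of an invariant form. If $L$ is connected, invariant forms compute the real cohomology of $L/H$, and they are all closed when $(L,H)$ is a symmetric pair \citep{CE}. On a compact symmetric space, the order of the feedback bias is therefore the first positive degree with a nonzero Betti number. For example, random rotations perfectly randomize a node with values in the real projective plane, but leave a bias of order $\varepsilon^2$ on the sphere that covers it.

\section{Experiment design}\label{sec:design}
We now use the criterion to compare groups.

\paragraph{Separate interventions on each node.}
Suppose that $L=\prod_{v\in I}L_v$, where $L_v$ acts only on $\X_v$. Let $K_v$ be the set of degrees $j$ for which $\Lambda^j\rho_v$ has a trivial composition factor. Table~\ref{tab:groups} gives examples.

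\begin{prop}\label{prop:product}
For a product group, $k$ is resonant if and only if $k_v\in K_v$ for all $v\in I$. Suppose also that the intervened nodes are scalar, and let $I_1$ be the set of those for which $\rho_v$ is nontrivial. Then $\kappa$ is the length of the shortest directed cycle that meets $I$ and avoids $I_1$.
\end{prop}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Action on a node of dimension $p$ & $K_v$\\
\midrule
Shifts of $\R^p$; multiplications of $(0,\infty)^p$ & $\{0,1,\dots,p\}$\\
Shifts and unitary maps of $\mathbb C^{p/2}$ & $\{0,2,4,\dots,p\}$\\
Shifts and $G_2$ on $\R^7$ & $\{0,3,4,7\}$\\
Rigid motions $SE(p)$ of $\R^p$; $SO(p+1)$ on $S^p$ & $\{0,p\}$\\
All isometries of $\R^p$ or of $S^p$ & $\{0\}$\\
Affine, projective or conformal group & $\{0\}$\\
\bottomrule
\end{tabular}
\caption{Resonant degrees of some group actions (see Appendix~\ref{app:add}).}\label{tab:groups}
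\end{table}

\paragraph{Multiplicative interventions in economic models.}
For the distributed multiplicative interventions of \citet{BS}, $I_1$ is empty. The exponent $\kappa$ is then the length of the shortest supply cycle through an intervened sector. The lower bound holds even among Leontief economies with random nonnegative technical coefficients and a nonlinear footprint (Appendix~\ref{app:add}).

\paragraph{Coupled interventions.}
Let all nodes be scalar, and consider $x_v:=e^{ta_v}f_v+s_v$ for $v\in I$, with free shifts $s_v$ and one shared parameter $t$. The stabilizer acts in degree $k$ by the factor $\exp(t\sum_va_vk_v)$. Identification fails exactly when some union of disjoint cycles meets $I$ in a nonempty set on which the $a_v$ sum to zero. The reciprocal multipliers that produce invariance in the motivating example of \citet{BS} give $a=(1,-1)$ on a loop of length two. They preserve the loop gain, and for that reason leave $\kappa=2$ even when combined with shifts.

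\paragraph{Mismatched dimensions.}
Rigid motions preserve the norm of every Jacobian, yet arbitrarily small ones can identify a hard intervention. For instance, suppose that all nodes are intervened on, that there are no self-loops, and that the dimensions are $1,2,4,8,\dots$. Then $\kappa=\infty$ for every graph, because the largest node used by a circulation cannot be filled by the smaller ones. In general, such effects make the criterion hard to evaluate.

\begin{prop}\label{prop:hard}
Given a graph and dimensions $n_v$ written in unary, let $I=V$, $\X_v=\R^{n_v}$ and $L=\prod_vSE(n_v)$. Deciding whether the hard intervention is identified is coNP-complete.
\end{prop}

\section{Discussion}
The scope of these results is limited in three ways.

\paragraph{The class of interventions.}
Our groups act on the outputs of the mechanisms. The definition of \citet{BS} also allows actions on internal parameters, which we do not classify. Transitivity expresses overlap, since a unit whose value $z(\theta)$ lies outside the orbit of $o$ never reaches the target.

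\paragraph{The class of models.}
The impossibility results use confounding between the outcome and the loop gains, and an outcome that may depend on all intervened nodes. Independence assumptions or exclusion restrictions may restore identification when $\kappa<\infty$. Several equilibria are allowed, provided that the experiments stay in a region $\Omega$ containing only one.

\paragraph{Finite samples.}
All statements concern population laws. Formula~\eqref{eq:formula} suggests a weighted kernel estimator, but its weights may be negative and may be large when $N$ is small. We do not study the resulting variance.

\section{Conclusion}
Whether a Lie intervention can stand in for a hard one depends on the group only through its isotropy representation, and on the graph only through its integer circulations. Together they give a complete criterion for identification and for perfect randomization, and the exact order of the error when the criterion fails. A natural next question is what can be gained from Lie interventions on auxiliary nodes that are not parents of the outcome.

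\appendix

\section{Additional background}\label{app:back}
We use three standard facts.

\paragraph{Integration along fibers.}
Let $\pi$ be a submersion between Riemannian manifolds, with normal Jacobian $|D\pi|=\det(D\pi\,D\pi^\top)^{1/2}$. Let $u$ be continuous with compact support. By the coarea formula, the image under $\pi$ of the measure with density $u$ has density
\[
\xi\mapsto\int_{\pi^{-1}(\xi)}u\,|D\pi|^{-1}\,d\mathrm{vol}.
\]
Suppose that $\pi$ depends smoothly, and $u$ continuously, on a parameter, with supports in a fixed compact set. Then this density is jointly continuous in $\xi$ and the parameter. This follows from a partition of unity and local coordinates in which $\pi$ is a projection.

\paragraph{Test functions.}
Let $\mathcal F$ be a finite-dimensional space of continuous functions on a manifold $O$ with a smooth positive measure. Every linear functional on $\mathcal F$ has the form $u\mapsto\int au$ with $a\in C_c^\infty(O)$. Otherwise, a nonzero $u\in\mathcal F$ would be orthogonal to all test functions.

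\paragraph{Composition factors.}
By the Jordan--H\"older theorem, the class of finite-dimensional representations without a trivial composition factor is closed under finite direct sums, subrepresentations and quotients.

\section{Proofs of the main results}\label{app:proofs}
\subsection{Three lemmas}
Give $L$ a left-invariant metric with volume $dg$. By transitivity, $\pi_z:g\mapsto g\cdot z$ is a submersion onto $\X_I$. Let $\mu_z$ be the measure $|D\pi_z|^{-1}d\mathrm{vol}$ on its fiber $L_z$. The first lemma computes the selection caused by feedback.

\begin{lem}\label{lem:select}
Let the model be regular and let $w\in C_c(N)$. Then the limit in~\eqref{eq:formula} exists and equals $\E[\varphi(x^\circ,y^\circ)\,\omega(\theta)]$, where
\begin{equation}\label{eq:omega}
\omega(\theta)=\frac1{J^\circ(\theta)}\int_{N\cap L_{z(\theta)}}w(g)\,J(g,\theta)\,d\mu_{z(\theta)}(g).
\end{equation}
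\end{lem}

\begin{proof}
By uniqueness and the implicit function theorem, $x^{(g)}$ depends smoothly on $(g,\theta)$. Fix $\theta$, and write $z=z(\theta)$ and $\pi(g)=x_I^{(g)}$.

If $\pi(g)=o$, then $x^{(g)}$ solves the hard-intervened system. Hence $x^{(g)}=x^\circ$ and $g\cdot z=o$. Conversely, if $g\in N\cap L_z$, then $x^\circ$ solves $x=g\cdot f(x,\theta)$, so $x^{(g)}=x^\circ$. Thus $\pi^{-1}(o)=N\cap L_z$.

At a point $g$ of this fiber, let $A=D_x(g\cdot f)(x^\circ)$. Differentiating the equilibrium equation in $g$ gives
\[
(\Id-A)\,D_gx^{(g)}=\binom{D\pi_z}{0},
\qquad\text{hence}\qquad
D\pi=[(\Id-A)^{-1}]_{II}\,D\pi_z .
\]
Since $A_{RR}=D_{x_R}f_R$, Jacobi's complementary minor identity gives $\det[(\Id-A)^{-1}]_{II}=J^\circ/J>0$. So $\pi$ is a submersion at $g$, and $|D\pi|=(J^\circ/J)\,|D\pi_z|$.

The pairs $(g,\theta)\in\supp w\times\Theta$ at which $\pi$ fails to be a submersion form a compact set. Its image under $\pi$ misses $o$, and hence misses a neighborhood of $o$. On that neighborhood, the image under $\pi$ of the signed measure
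\[
w(g)\,\varphi\big(x^{(g)},Y(x^{(g)},\theta)\big)\,dg
\]
has a density that is jointly continuous in the point and in $\theta$. By the coarea formula, its value at $o$ is $\varphi(x^\circ,y^\circ)\,\omega(\theta)$. Its integral against $\zeta_t$ converges to this value uniformly on $\Theta$. Taking expectations proves the claim.
\end{proof}

The second lemma relates $J$ to circulations. Give each node $v$ a set of $n_v$ matrix indices. Let $\C$ be the space of $n\times n$ matrices whose block $C_{vu}$ vanishes unless $u\to v$ is an edge. We identify $D=(D_v)_{v\in I}$ with the block diagonal matrix that has identity blocks on $R$.

\begin{lem}\label{lem:det}
For $C\in\C$, there is an expansion
\[
\det(\Id-DC)=\det(\Id-C_{RR})+\sum_{k\ne0}p_k(D,C),
\]
where $p_k$ is linear in $\Lambda^kD$ and polynomial in $C$. Moreover:
\begin{itemize}
\item[(i)] Every monomial in $C$ that occurs in $p_k$ has degree $|\nu|$ for some circulation $\nu$ with profile $k$.
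\item[(ii)] Let $\nu$ be a circulation with profile $k\neq0$. Each entry of $\Lambda^kD$ is, up to a sign independent of $D$, the coefficient in $\det(\Id-DC)$ of a monomial of degree $|\nu|$ that does not occur in $\det(\Id-C_{RR})$.
\end{itemize}
\end{lem}

\begin{proof}
Expansion in principal minors and the Cauchy--Binet formula give
\[
\det(\Id-DC)=\sum_{|S|=|S'|}(-1)^{|S|}\det D_{S,S'}\sum_{\gamma:S\to S'}\mathrm{sgn}(\gamma)\prod_{i\in S}C_{\gamma(i),i},
\]
where $\gamma$ runs over bijections. Let $S_v$ and $S'_v$ be the parts of $S$ and $S'$ at node $v$. The minor $\det D_{S,S'}$ vanishes unless $|S_v|=|S'_v|$ for all $v$, and $S_v=S'_v$ for $v\in R$. In that case it is the entry $\prod_{v\in I}\det(D_v)_{S_v,S'_v}$ of $\Lambda^kD$, where $k=(|S_v|)_{v\in I}$. Group these terms according to $k$. Those with $k=0$ sum to $\det(\Id-C_{RR})$.

A monomial is nonzero on $\C$ only if every step $i\mapsto\gamma(i)$ follows an edge. Counting the steps along each edge gives a circulation of size $|S|$ and profile $k$. This proves (i).

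For (ii), an entry of $\Lambda^kD$ specifies sets $S_v,S'_v$ of size $\nu(v)$ for $v\in I$. For $v\in R$, choose $S_v=S'_v$ of size $\nu(v)$. Distribute $S_v$ among the outgoing edges of $v$, and $S'_v$ among the incoming edges, according to $\nu$. Matching the indices along each edge gives a bijection $\gamma$. Its monomial determines $(S,S',\gamma)$, so it occurs in only one term of the sum.
\end{proof}

The third lemma removes all nonresonant terms at once.

\begin{lem}\label{lem:weight}
There is $w\in C_c^\infty(N)$ such that, for all $z\in Z$ and all nonresonant $k$,
\begin{equation}\label{eq:moments}
\int_{L_z}w\,d\mu_z=1,\qquad\int_{L_z}w(g)\,\Lambda^k(D_zg)\,d\mu_z(g)=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal F$ be the span of the matrix coefficients $h\mapsto\ell(\Lambda^k\rho(h)u)$, over all nonresonant $k$, vectors $u$ and linear functionals $\ell$. The group $H$ acts on $\mathcal F$ by right translation. For fixed $\ell$, the map from $u$ to its matrix coefficient is equivariant. So $\mathcal F$ is a quotient of a finite direct sum of representations without a trivial composition factor. It follows that the constant function $1$ does not belong to $\mathcal F$.

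Fix $z_0\in Z$ and a smooth choice of $q(z)\in L_z$ for $z$ near $z_0$. Then $L_z=Hq(z)$. By~\eqref{eq:reach}, the open set $O=\{h\in H:hq(z_0)\in N\}$ meets every component of $H$. Matrix coefficients are real analytic, so restriction to $O$ is injective on $\mathcal F\oplus\R1$. Hence there is $a\in C_c^\infty(O)$ with
\[
\int a\,dh=1,\qquad\int au\,dh=0\quad\text{for all }u\in\mathcal F,
\]
where $dh$ is a Haar measure on $H$.

Choose an open neighborhood $U$ of $z_0$ on which $(\supp a)\,q(z)\subset N$. The map $(h,z)\mapsto hq(z)$ is a diffeomorphism from $H\times U$ onto $\{g:g^{-1}\cdot o\in U\}$. In these coordinates, $d\mu_z=\lambda(h,z)\,dh$ with $\lambda$ smooth and positive. Put $w_U(hq(z))=a(h)/\lambda(h,z)$. By the chain rule,
\[
\Lambda^kD_z(hq)=\Lambda^k\rho(h)\,\Lambda^kD_zq\qquad\text{for }q=q(z),
\]
so $w_U$ satisfies~\eqref{eq:moments} for $z\in U$.

Finally, cover $Z$ by finitely many such sets $U_j$, and choose $\chi_j\in C_c^\infty(U_j)$ summing to one on $Z$. The function $w(g)=\sum_j\chi_j(g^{-1}\cdot o)\,w_{U_j}(g)$ has compact support in $N$. It satisfies~\eqref{eq:moments} because $g^{-1}\cdot o=z$ on $L_z$.
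\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}: identification and upper bound}\label{app:upper}
\begin{proof}
Take $w$ from Lemma~\ref{lem:weight}. Fix $\theta$, put $z=z(\theta)$, and express $C=D_xf(x^\circ,\theta)$ in orthonormal bases at each node. For $v\in R$ we have $f_v(x^\circ,\theta)=x_v^\circ$, and we use the same basis at the source and at the image. Then $C\in\C$, and $J(g,\theta)=\det(\Id-D_zg\,C)$ for $g\in N\cap L_z$. Equation~\eqref{eq:omega} and Lemmas~\ref{lem:det} and~\ref{lem:weight} give
\begin{equation}\label{eq:remainder}
\omega(\theta)=1+\frac1{J^\circ(\theta)}\sum_{k\neq0\text{ resonant}}\int_{L_z}w(g)\,p_k(D_zg,C)\,d\mu_z(g).
\end{equation}
If $\kappa=\infty$, every $p_k$ in this sum vanishes by Lemma~\ref{lem:det}(i). Thus $\omega=1$, and Lemma~\ref{lem:select} proves (a).

If $\kappa<\infty$, all monomials in the sum have degree at least $\kappa$. Their integrated coefficients are bounded independently of the model, because $Z$ and $\supp w$ are compact. The entries of $C$ are at most $\varepsilon$ in absolute value, and $J^\circ\geq1/2$ for small $\varepsilon$. Therefore $|\omega-1|\le c'\varepsilon^\kappa$. The right-hand side of~\eqref{eq:formula} depends only on the data, and it is within $c'\varepsilon^\kappa\|\varphi\|_\infty$ of $\int\varphi\,dP^\circ$. Comparing two models with the same data, and taking the supremum over continuous $\varphi$ with $|\varphi|\le1/2$, gives $\Delta(\varepsilon)\le c'\varepsilon^\kappa$.
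\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}: lower bound}\label{app:lower}
\begin{proof}
Assume $\kappa<\infty$. We build two models that differ only in their outcome. They depend on a small number $\delta\in(0,1]$. All constants and cutoff functions below are independent of $\delta$.

\emph{Step 1: a signed density on Jacobians.}
Take a circulation of size $\kappa$ with a nonzero resonant profile $k$. Let $U/U'$ be a trivial composition factor of $\Lambda^k\rho$. Choose $u\in U\setminus U'$ and a linear functional $\lambda$ that vanishes on $U'$ and has $\lambda(u)=1$. Then $\lambda(\Lambda^k\rho(h)u)=1$ for all $h\in H$. This expression is a fixed linear combination of the entries of $\Lambda^k\rho(h)$.

By Lemma~\ref{lem:det}(ii), there is therefore a linear functional $\ell$ on the polynomials on $\C$, involving only their coefficients of degree $\kappa$, such that
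\[
\ell\big(\det(\Id-\rho(h)C)\big)=1\quad\text{for all }h\in H,\qquad
\ell\big(\det(\Id-C_{RR})\big)=0 .
\]
Let $m=\dim\C$, and let $B=(0,1)^m\subset\C$. Choose $\sigma_0,\sigma_1\in C_c^\infty(B)$ with $\int\sigma_0p=p(0)$ and $\int\sigma_1p=\ell(p)$ for all polynomials $p$ of degree at most $n$. Let $B_0\subset B$ be a compact set containing both supports. Put
\[
\sigma(C)=\delta^\kappa\sigma_0(C/\delta)-\sigma_1(C/\delta).
\]
This function is supported in $\delta B_0$ and bounded uniformly in $\delta$. By scaling, $\delta^{-m}\int\sigma p=\delta^\kappa(p(0)-\ell(p))$. Hence, for all $h\in H$,
\begin{equation}\label{eq:sigma}
\int\sigma(C)\det(\Id-\rho(h)C)\,dC=0,\qquad
\delta^{-m}\!\int\sigma(C)\det(\Id-C_{RR})\,dC=\delta^\kappa .
\end{equation}

\emph{Step 2: the mechanisms.}
Choose a chart on each $\X_v$, centered at $o_v$ if $v\in I$ and at an arbitrary point otherwise. The matrices $\rho(h)$ in Step 1 are taken in these coordinates. Write $Q_r=[-r,r]^n$. Take $r$ so small that $Q_{2r}$ lies in the product chart and its projection to $\X_I$ lies in $Z$. We may also assume that, near $Q_{2r}$, there is a smooth map $s$ with values in $L$ such that $s(x)\cdot o=x_I$ and $s(0)$ is the identity.

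Let $\tau_v:\X_v\to\R^{n_v}$ be smooth, compactly supported, and equal to the chart near $[-2r,2r]^{n_v}$. Put $\tau=(\tau_v)_{v\in V}$. Let $\theta=(b,C,\eta)$ be uniform on $Q_r\times\delta\overline B\times[0,1]$, and define in the chart
\[
f(x,\theta)=b+C\tau(x).
\]
These mechanisms respect $\mathcal G$. For small $\delta$, they take values in the interior of $Q_{2r}$ and have gain at most $c_1\delta$.

The maps $z\mapsto\tau(g\cdot z)$ have uniformly bounded derivatives on $Q_{2r}$ for $g\in\overline N$. So, for small $\delta$, each map $z\mapsto f(g\cdot z,\theta)$ is a contraction of $Q_{2r}$. Its fixed points correspond bijectively, through $x=g\cdot z$, to the solutions of $x=g\cdot f(x,\theta)$ in $\X$. There is thus exactly one solution, and
\[
J=\det(\Id-Dg\,Df)=\det(\Id-Df\,Dg)>0 .
\]
Likewise, $x_R\mapsto f_R(\xi,x_R,\theta)$ is a contraction of the $R$-factor of $Q_{2r}$ for every $\xi\in\X_I$. The mechanisms are therefore regular with $\Omega=\X$.

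\emph{Step 3: the outcomes.}
Let $M(x)$ be the block diagonal matrix with blocks $D_{o_v}s(x)$ for $v\in I$, and identity blocks on $R$. Multiplication by such matrices, on either side, preserves $\C$. Also $M(0)=\Id$. Choose a smooth function $\chi:\X\to[0,1]$ with $\chi(0)=1$, supported in $Q_{r/2}$ and so close to $0$ that
\begin{equation}\label{eq:support}
M(z)\,B_0\,M(x)^{-1}\subset B\qquad\text{for all }x,z\in\supp\chi .
\end{equation}
Define
\[
\psi(x,b,C)=\beta\,\chi(x)\,\chi(z)\,\sigma\big(M(z)^{-1}CM(x)\big),\qquad z=b+C\tau(x),
\]
extended by zero where $\chi(x)\chi(z)=0$. The constant $\beta>0$ is chosen so that $|\psi|\le1/2$.

For $|t|\le1/2$, the density $1+t(2y-1)$ on $[0,1]$ is bounded away from zero, so its quantile function $q(\eta,t)$ is smooth. The two models have outcomes
\[
Y_0=\eta,\qquad Y_1=q\big(\eta,\psi(x,b,C)\big).
\]
The state does not depend on $\eta$. Given $(b,C)$, the first outcome is therefore uniform. The second has density $1+\psi\,(2y-1)$ and mean $\frac12+\frac16\psi$.

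\emph{Step 4: the data agree.}
Fix $g\in N$. The state has the same law in both models. It suffices to show that
\[
\E\big[u(x^{(g)})\,\psi(x^{(g)},b,C)\big]=0
\]
for every bounded measurable $u$. At equilibrium, $z=g^{-1}\cdot x$. So the integrand vanishes unless $x^{(g)}$ lies in the open set $W=\{x:\chi(x)\chi(g^{-1}\cdot x)>0\}$.

Fix $C$. For $x\in W$ and $n\delta\le1$, the vector $b=g^{-1}\cdot x-Cx$ lies in $Q_r$. By uniqueness of the equilibrium, this map is a bijection from $W$ onto $\{b\in Q_r:x^{(g)}\in W\}$. With $D=D_zg$, its absolute Jacobian is $|\det D|^{-1}\det(\Id-DC)$. The expectation thus equals
\[
\frac{\beta}{(2r)^n\delta^m}\int_W\frac{u(x)\chi(x)\chi(z)}{|\det D|}
\int_{\delta B}\sigma\big(M(z)^{-1}CM(x)\big)\det(\Id-DC)\,dC\,dx .
\]
By~\eqref{eq:support}, the inner integral may be taken over all of $\C$.

The element $h=s(x)^{-1}g\,s(z)$ fixes $o$, and the chain rule gives $D=M(x)\rho(h)M(z)^{-1}$. Substitute $C=M(z)C'M(x)^{-1}$. This linear change of variables has an absolute Jacobian $j(x,z)>0$ that depends on neither $C'$ nor $\delta$. It gives $\det(\Id-DC)=\det(\Id-\rho(h)C')$. The inner integral is then zero by~\eqref{eq:sigma}.

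\emph{Step 5: the targets differ.}
Under the hard intervention, $x^\circ=(0,z_R)$, where $z=f(x^\circ,\theta)$. We argue as in Step 4, with the change of variables $b=z-C(0,z_R)$. Its Jacobian is $\det(\Id-C_{RR})>0$. Moreover $C_{RR}=C'_{RR}$, because $M$ has identity blocks on $R$. The second identity in~\eqref{eq:sigma} gives
\[
\E\big[\psi(x^\circ,b,C)\big]
=\frac{\beta\,\delta^\kappa}{(2r)^n}\int\chi(0,z_R)\,\chi(z)\,j\big((0,z_R),z\big)\,dz
=c_2\,\delta^\kappa,\qquad c_2>0 .
\]
The mean outcomes differ by $c_2\delta^\kappa/6$. Since outcomes lie in $[0,1]$, the total variation distance is at least as large. Taking $\delta=\varepsilon/c_1$ proves the lower bound. In particular, the hard intervention is not identified.
\end{proof}

In this construction, $x_R$ is a smooth function of $(x_I,b,C)$ under every intervention considered. Substituting it into $\psi$ shows that the lower bound also holds for outcomes whose only observed parents are the nodes of $I$.

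\subsection{Proof of Proposition~\ref{prop:haar}}
\begin{proof}
Normalize $dg$ to be a probability measure. Give each compact manifold $\X_v$, $v\in I$, an invariant metric of volume one. This changes gains by at most a constant factor.

The measure $\mu_z$ is then invariant under left multiplication by $H$. Its mass is the density at $o$ of the uniform variable $g\cdot z$, which is one. The Haar average of a representation of $H$ is a projection onto its fixed vectors. Hence $w=1$ satisfies~\eqref{eq:moments}. The same holds for every target $\xi\in\X_I$.

By the proof of Lemma~\ref{lem:select}, the conditional density of $x_I^{(g)}$ at $\xi$, given $\theta$, is the corresponding weight $\omega_\xi(\theta)$. It is positive and jointly continuous. If $\kappa=\infty$, it equals one by~\eqref{eq:remainder}. So $x_I^{(g)}$ is uniform and independent of $\theta$.

Now let $\kappa<\infty$. The continuous version of the conditional mean satisfies
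\[
\E[y\mid x_I=o]=\frac{\E[y^\circ\,\omega_o(\theta)]}{\E[\omega_o(\theta)]}.
\]
Appendix~\ref{app:upper} shows that $\omega_o=1+O(\varepsilon^\kappa)$ uniformly, which gives the upper bound in (b). The two models of Appendix~\ref{app:lower} are regular for every target. They have the same conditional mean, while their values of $\E[y^\circ]$ differ by at least $c\varepsilon^\kappa$. One of them thus has bias at least $c\varepsilon^\kappa/2$, which proves (b).

If $x_I^{(g)}$ were independent of $\theta$ in that model, continuity would make $\omega_o$ almost surely constant, and the bias would vanish. This completes (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}
\begin{proof}
Here $H=\prod_vH_v$. If each $\Lambda^{k_v}\rho_v$ has a trivial subquotient, their tensor product has one. Conversely, a trivial subquotient of $\Lambda^k\rho$ remains one after restriction to $H_v$. This restriction is a direct sum of copies of $\Lambda^{k_v}\rho_v$, so $k_v\in K_v$.

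For a scalar node, $K_v=\{0\}$ if $v\in I_1$, and $K_v=\{0,1\}$ otherwise. A directed cycle that meets $I$ and avoids $I_1$ is therefore a circulation with a nonzero resonant profile. Conversely, any circulation with such a profile is a sum of directed cycles avoiding $I_1$, and one of them meets $I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
By Props.~\ref{prop:main} and~\ref{prop:product} and Table~\ref{tab:groups}, identification fails exactly when there is a nonzero circulation with $\nu(v)\in\{0,n_v\}$ at every node. Such a circulation can be checked in polynomial time.

For hardness, we reduce from exact cover by 3-sets, which is NP-complete \citep{GJ}. An instance is a set of $3q$ elements together with a family of triples. The question is whether some of the triples partition the set. Create a root of dimension $3q$, a node of dimension $3$ for each triple, and a scalar node for each element. Draw edges from the root to each triple, from each triple to its elements, and from each element to the root.

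An exact cover gives a circulation of the required kind. Conversely, every nonzero circulation uses the root, since the rest of the graph is acyclic. If it is of the required kind, the root carries $3q$ units, so each element carries exactly one. Each triple in use carries three units, and must send one to each of its elements. The triples in use thus form an exact cover.
\end{proof}

\section{Additional theoretical results}\label{app:add}
\subsection{Entries of Table~\ref{tab:groups}}
Shifts and multiplications have a trivial stabilizer, so all degrees are resonant. The unitary group contains $-\Id$, which excludes odd degrees, and it fixes the powers of the K\"ahler form. The group $G_2$ has nonzero invariant forms on $\R^7$ exactly in degrees $0,3,4,7$ \citep{Bry}.

For rigid motions and rotations, the isotropy group is $SO(p)$. It fixes the volume form. If $0<j<p$, any basis vector of $\Lambda^j\R^p$ is negated by a diagonal rotation that flips one coordinate inside its index set and one outside. These rotations act diagonally on $\Lambda^j\R^p$, so no nonzero vector is fixed. For $O(p)$, a reflection also excludes $j=p$.

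In the last row, the stabilizer contains an element whose differential is $\frac12\Id$. It has no eigenvalue $1$ on any exterior power of positive degree.

\subsection{Motivating example of Sec.~\ref{sec:res}}
When the gain is less than one, $g\cdot f$ is a contraction of $S^p\times S^q$. So the model is regular for every target. By the proof of Prop.~\ref{prop:haar}, the conditional density is the average of
\[
\det(\Id-h_1\,Df_1\,h_2\,Df_2)=\sum_j(-1)^j\,\mathrm{tr}\big(\Lambda^jh_1\,\Lambda^jDf_1\,\Lambda^jh_2\,\Lambda^jDf_2\big)
\]
over $(h_1,h_2)\in SO(p)\times SO(q)$, in oriented orthonormal bases. Only the degrees $j\in\{0,p\}\cap\{0,q\}$ survive. This gives~\eqref{eq:spheres}.

\subsection{Leontief economies of Sec.~\ref{sec:design}}
Let $\X_v=(0,\infty)$ with the Euclidean metric, and consider multiplicative interventions. In Appendix~\ref{app:lower}, use the charts $x-\bar x$, where $\bar x>0$ and $\bar x_I=o$. Take $\tau(x)=x-\bar x$, with no cutoff. In the original coordinates, the mechanisms are
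\[
f(x,\theta)=Cx+(\bar x+b-C\bar x).
\]
The technical coefficients $C$ are nonnegative, and the final demand $\bar x+b-C\bar x$ is positive for small $r$ and $\delta$. All intervened systems are affine contractions with positive solutions. The hard-intervened solution is the same as in Step 2, so the models are regular. Steps 3--5 apply unchanged.

\end{document}
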